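# Private Gradient Descent Pays No Last-Iterate Logarithm at Full Step Size, with Gaussian or Laplace Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise schedules for Private Gradient Descent (PGD) are usually designed by bounding the influence of each step's noise on the final loss and adding these influences. On convex losses the sum carries a logarithm. We ask whether that logarithm is real for the noise that privacy mechanisms use, and show that it is not. For uniform, exponential and all other convex nonincreasing schedules, the worst excess risk over $M$-smooth convex losses is within a constant factor of the worst risk over quadratics. This holds in every dimension, for every step size up to the standard choice $1/M$, and for Gaussian, Laplace and $\ell_2$-Laplace noise. The proof uses no diffusion approximation. It rests on a dimension-free bound on how much one more iteration changes the law of the model. As a consequence, dynamic budget allocation gains only a constant factor on convex losses. On strongly convex losses with $N$ samples it gains $\Theta(\ln N)$ under concentrated privacy and $\Theta(\ln^2N)$ under pure privacy.

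## 1 Introduction

Private Gradient Descent [1, 3] protects training data by perturbing every gradient. Each iteration uses part of a fixed privacy budget, so the learner must decide how to divide the budget. Experiments favor noise that decreases during training [20, 24].

Hong, Wang and Zhou [16] explained this preference through *noise influence*. They ran PGD with step size $\eta=1/M$ on $M$-smooth Polyak–Łojasiewicz (PL) losses and bounded the final error by a weighted sum of the noise variances. Minimizing that sum gives an exponential schedule, whose bound is smaller than the uniform one by a factor $\ln N$.

The same approach applies to convex losses. After $T$ iterations, the variance added at step $t$ has weight of order $M/(T-t+1)$ [11, 21]. No weight can be lowered, since each is attained by a quadratic. Every bound of this form therefore contains a harmonic sum. However, different steps need different quadratics to attain their weights. This raises two questions: 1) *With the noise of a privacy mechanism and the step size $1/M$, can one convex loss make all these influences add up?* 2) *How much does dynamic allocation gain in actual risk?*

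Our contributions are as follows.

1) We answer the first question negatively for every convex nonincreasing schedule. Quadratics are the worst losses up to a constant, for every $\eta\le1/M$ and for a class of noise distributions that includes the Gaussian and Laplace mechanisms (Theorems 4.2 and 4.4).

2) We determine the risks of the best uniform and the best dynamic schedule up to constants, under both concentrated and pure privacy (Theorem 4.5).

3) We show that some condition on the schedule is needed. Halving the noise on selected steps can *raise* the risk by a logarithmic factor (Theorem 4.6).

## 2 Related Work

**Budget Allocation.** Besides [16], nonuniform budgets have been derived from upper bounds for Laplace noise [19] and from optimal control of a tracking error [5]. Feldman, Koren and Talwar [14] obtain a similar effect with growing batches. We bound the worst-case risk of a given schedule from both sides. Table 1 compares the resulting rates.

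**Last-Iterate Bounds.** Shamir and Zhang [22] proved last-iterate bounds with a logarithmic factor, and Harvey et al. [15] showed that it is necessary for nonsmooth losses. Specially decaying step sizes remove it [17, 21]. For smooth losses and a constant step, the sharpest bound we know is that of Condat and Richtárik [11, Proposition 3.4], who credit the smooth case to Grimmer and Shen. In the notation of Section 3, it reads
$$\mathrm{EER}\le\frac{r^2}{4\eta T+2/M}+\frac12\sum_{t=1}^T\frac{s_t^2}{2\eta(T-t)+1/M}.\tag{1}$$
The closest logarithm-free result is due to Beretta et al. [4]. It treats Lipschitz losses with additive i.i.d. noise in dimension one. They also show that a variance bound alone does not suffice there. Our result holds in every dimension.

**Langevin Analysis.** With Gaussian noise, PGD is the unadjusted Langevin algorithm, which Durmus, Majewski and Miasojedow [12] analyze as an inexact Wasserstein gradient flow. Their discretization error is $\eta M$ times the noise floor. At $\eta=1/M$ it is as large as the quantity we need to control, and their use of the heat flow does not cover Laplace noise. We instead compare the chain with time-shifted copies of itself.

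| Analysis | Loss | Privacy | Uniform schedule | Dynamic schedule |
|---|---|---|---|---|
| [16] | PL | zCDP | $O(\kappa g^2\ln N/\mu)$ | $O(\kappa g^2/\mu)$ |
| Bound (1) | convex | zCDP | $O(gr\sqrt{\ln N})$ | $O(gr)$ |
| This paper | convex | zCDP | $\Theta(gr)$ | $\Theta(gr)$ |
| This paper | strongly convex | zCDP | $\Theta(g^2\ln N/\mu)$ | $\Theta(g^2/\mu)$ |
| This paper | convex | pure | $\Theta((Mg^2r^4)^{1/3})$ | $\Theta((Mg^2r^4)^{1/3})$ |
| This paper | strongly convex | pure | $\Theta(\kappa g^2\ln^2N/\mu)$ | $\Theta(\kappa g^2/\mu)$ |

*Table 1. Worst-case excess risk of PGD with $\eta=1/M$, tuned $T$ and large $N$. The noise level $g\propto1/N$ is defined in Section 4.2.*

## 3 Private Gradient Descent

**Notations.** The empirical loss on $N$ samples is $f:\mathbb R^D\to\mathbb R$, with minimum value $f^*$. We write $W_2$ for the quadratic Wasserstein distance. The letter $C$ denotes absolute constants and $C_\chi$ denotes constants depending only on $\chi$. Both may change from line to line.

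**Assumptions.** The gradient $\nabla f(\theta)$ has sensitivity at most $G/N$ at every $\theta$. This holds, for example, for a Lipschitz loss plus a public regularizer. The class $\mathcal F$ consists of the $M$-smooth, $\mu$-strongly convex functions having a minimizer $\theta^*$ with $\|\theta_1-\theta^*\|\le r$. We allow $0\le\mu\le M/2$ and put $\kappa=M/\mu\in[2,\infty]$. Throughout, $0<\eta\le1/M$.

Given a predetermined positive schedule $\sigma=(\sigma_1,\dots,\sigma_T)$ and i.i.d. centered vectors $\nu_t$, PGD iterates
$$\theta_{t+1}=\theta_t-\eta\big(\nabla f(\theta_t)+\sigma_tG\nu_t/N\big).\tag{2}$$
The total variance added at step $t$ is
$$s_t^2=(\eta\sigma_tG/N)^2\,\mathbb E\|\nu\|^2.$$

**Definition 3.1 (Regular noise).** The vector $\nu$ is *$\chi$-regular* if there is $c>0$ such that every Lipschitz $C^1$ function $\phi$ satisfies
$$\frac c\chi\,\|\mathbb E\nabla\phi(\nu)\|^2\le\operatorname{Var}\phi(\nu)\le c\,\mathbb E\|\nabla\phi(\nu)\|^2.$$

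The right side is a Poincaré inequality and the left side is a Cramér–Rao inequality. The parameter $\chi\ge1$ does not change when $\nu$ is rescaled.

**Lemma 3.2.** *In every dimension, standard Gaussian noise is 1-regular, Laplace noise with density proportional to $e^{-\|z\|_1}$ is 4-regular, and $\ell_2$-Laplace noise with density proportional to $e^{-\|z\|}$ is $C$-regular.*

With Gaussian noise, PGD is $\frac12R$-zCDP (zero-concentrated differentially private) when $\sum_t\sigma_t^{-2}\le R$ [9]. With $\ell_2$-Laplace noise, it is purely $R$-differentially private when $\sum_t\sigma_t^{-1}\le R$ [10, 13]. The same holds for Laplace noise if sensitivity is measured in $\ell_1$.

**Definition 3.3 (Convex schedule).** A schedule is *convex nonincreasing* if its decrements $\sigma_t-\sigma_{t+1}$ are nonnegative and nonincreasing.

Uniform schedules qualify, as do linear, exponential and inverse polynomial decay.

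## 4 Dynamic Policies and Their Worst-Case Utility

The expected excess risk is $\mathrm{EER}=\mathbb Ef(\theta_{T+1})-f^*$. We study its worst case
$$\mathcal W(\sigma)=\sup_{f\in\mathcal F}\mathrm{EER}.$$
On the quadratic $\frac\lambda2\|\theta-\theta^*\|^2$, recursion (2) is linear. Solving it gives $\mathcal W(\sigma)\ge\mathcal Q(\sigma)$, where
$$\mathcal Q(\sigma)=\max_{\mu\le\lambda\le M}\frac\lambda2\Big[(1-\eta\lambda)^{2T}r^2+\sum_{t=1}^T(1-\eta\lambda)^{2(T-t)}s_t^2\Big].\tag{3}$$
An influence bound must maximize over $\lambda$ separately in each term, whereas (3) uses one $\lambda$ for all terms. Full proofs of the results below are in Appendix B.

### 4.1 Noise Influences Do Not Accumulate

One iteration moves the model by at least $s_t$ in root mean square. The next lemma says that it eventually moves the *law* of the model much less.

**Lemma 4.1.** *Let $f\in\mathcal F$, let the noise be $\chi$-regular, and let $P$ be the Markov kernel of (2) with $s_t\equiv s$. For every starting point $y$ and every $\ell\ge1$,*
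$$W_2^2(\delta_yP^{\ell},\delta_yP^{\ell+1})\le80\big(s^2+\eta(f(y)-f^*)\big)\,\ell^{-1/(4\chi)}.$$

The bound involves neither $D$ nor $\mu$. The chain may be far from equilibrium or have no equilibrium at all. From this lemma we obtain the central estimate.

**Theorem 4.2.** *Let $f\in\mathcal F$ and let the noise be $\chi$-regular. Suppose that over $n$ consecutive steps starting at $t_1$ we have $s_t\le\bar s$ and $|s_{t+1}-s_t|\le\bar s/n$. Then*
$$\mathbb Ef(\theta_{t_1+n})-f^*\le2\big(\mathbb Ef(\theta_{t_1})-f^*\big)+C_\chi\,\bar s^2/\eta.$$

*Sketch of proof.* The classical argument compares each iterate with the one $k$ steps earlier. Their squared distance grows by $\bar s^2$ per unit of lag, and this produces the harmonic sum. We compare their laws instead. Run two copies with lag $k$ and shared noise. Their difference can change only by losing length, so it is nearly constant during most short intervals. During such an interval, Lemma 4.1 lets one copy take an extra step at a cost much smaller than $\bar s^2$. The contribution of each dyadic range of lags then shrinks by a power of $k/n$, and the sum converges. ∎

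#### 4.1.1 Uniform Schedule

**Corollary 4.3.** *For $\chi$-regular noise and $s_t\equiv s$,*
$$\mathcal W(\sigma)\le\frac{r^2}{\eta T}+C_\chi\frac{s^2}\eta.$$

At $\eta=1/M$ this is $O(Mr^2/T+Ms^2)$, while (1) gives $O(Mr^2/T+Ms^2\ln T)$.

#### 4.1.2 Dynamic Schedule

**Theorem 4.4.** *For $\chi$-regular noise and every convex nonincreasing schedule,*
$$\mathcal Q(\sigma)\le\mathcal W(\sigma)\le C_\chi\,\mathcal Q(\sigma).$$

Thus the worst-case utility of such a schedule can be computed, up to a constant, by the one-dimensional maximization in (3).

### 4.2 Data Efficiency of Dynamic Allocation

Set $p=1$ for Gaussian noise under zCDP, and $p=2$ for either Laplace mechanism under pure privacy. The budget constraint is $\sum_t\sigma_t^{-2/p}\le R$. Define
$$g^2=\frac{G^2\,\mathbb E\|\nu\|^2}{N^2R^p},$$
which equals $DG^2/(N^2R)$ in the Gaussian case. Let $\mathcal W^{\rm dynamic}$ be the infimum of $\mathcal W$ over all $T$ and *all* schedules within the budget. Let $\mathcal W^{\rm uniform}$ be the infimum over the uniform ones.

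**Theorem 4.5.** *The following hold with absolute constants.*

*(i) Let $\mu>0$, $\gamma=1-\eta\mu$ and $\varepsilon_*=\eta g^2(\eta\mu)^{-p}$. Suppose $\Lambda=\ln(\mu r^2/\varepsilon_*)\ge1$. Then*
$$\mathcal W^{\rm dynamic}=\Theta(\varepsilon_*),\qquad\mathcal W^{\rm uniform}=\Theta(\varepsilon_*\Lambda^p).$$
*The first rate is attained by $\sigma_t^2\propto\gamma^{t/2}$, scaled to use the whole budget, for every $T\ge\Lambda/(\eta\mu)$.*

*(ii) Let $\mu=0$ and $r>0$. Let $\lambda_*$ solve $\lambda r^2=\eta g^2(\eta\lambda)^{-p}$, and suppose $\lambda_*\le M$. Then both $\mathcal W^{\rm dynamic}$ and $\mathcal W^{\rm uniform}$ are $\Theta(\lambda_*r^2)$.*

**Discussion.** For $p=1$ and $\eta=1/M$, the schedule in (i) is exactly that of [16]. Its worst-case risk on strongly convex losses is $\Theta(DG^2/(\mu N^2R))$. This is a factor $\kappa$ below the bound proved there for the larger PL class. The $\ln N$ gain suggested by their upper bounds is a gain in actual risk on this class. In contrast, the gain that (1) suggests on convex losses is an artifact of that bound.

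Under pure privacy, $\varepsilon_*=g^2/(\eta\mu^2)$. Shrinking the step toward a diffusion limit therefore increases the risk, so the full step size is the relevant one. These pure-privacy rates describe PGD with basic composition, and other private algorithms can do better.

### 4.3 Oscillating Schedules

**Theorem 4.6.** *Let the noise be Gaussian and $r=0$. Suppose $D\ge C\ln T$ and $\min\{\kappa,\eta MT\}\ge10^{12m}$ for an integer $m\ge1$. For every $s>0$, there are a schedule with $s_t\in\{s,s/2\}$ and a loss $f\in\mathcal F$ such that*
$$\mathrm{EER}\ge10^{-4}\,m\,\frac{s^2}{2\eta}.$$

Here $\mathcal Q\le s^2/(2\eta)$, so Theorem 4.4 fails for general schedules by a factor of order $\ln\min\{\kappa,\eta MT\}$. By Corollary 4.3, the uniform schedule $s_t\equiv s$ has risk $O(s^2/\eta)$. Spending more budget can therefore make the final model worse by an unbounded factor, even on a strongly convex loss.

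## 5 Conclusion

For the standard privacy mechanisms and convex nonincreasing schedules, the worst-case influences of different steps cannot all be realized by one convex loss. Quadratics determine the utility of PGD at every step size up to $1/M$, and hence the value of dynamic allocation. Our constants are large and we have not optimized them. We do not settle arbitrary monotone schedules at full step size, minibatch sampling, or momentum.

## A Preliminaries

### A.1 Optimal Transport

We use two standard facts.

**(T1)** Let $(X^u)_{u\in[0,1]}$ be a random $C^1$ path with $\mathbb E\|X^0\|^2+\mathbb E\sup_u\|\dot X^u\|^2<\infty$. Let $U$ be independent and uniform on $[0,1]$. Then
$$W_2^2(\operatorname{Law}X^0,\operatorname{Law}X^1)\le\mathbb E\big\|\mathbb E[\dot X^U\mid U,X^U]\big\|^2.$$
Indeed, the laws of $X^u$ solve the continuity equation with this conditional expectation as velocity, so the Benamou–Brenier bound applies [2, Theorem 8.3.1].

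**(T2)** If two laws depend measurably on a parameter, an optimal coupling can be chosen measurably in that parameter [23, Corollary 5.22].

### A.2 Auxiliary Lemmas

Given $\bar s>0$, divide the iterates and the $s_t$ by $\bar s$, and replace $f$ by $x\mapsto\eta(f(\bar sx)-f^*)/\bar s^2$. In these *normalized units*, $f\ge0$ is convex and 1-smooth, and (2) becomes
$$X_{t+1}=S(X_t)+s_t\xi_t,\qquad S(x)=x-\nabla f(x).$$
The $\xi_t$ are i.i.d., centered and $\chi$-regular, with $\mathbb E\|\xi_t\|^2=1$. Write $E_t=\mathbb Ef(X_t)$. We have $\|\nabla f\|^2\le2f$, and cocoercivity gives
$$\|S(y)-S(x)\|^2\le\|y-x\|^2-\|\nabla f(y)-\nabla f(x)\|^2.\tag{4}$$

**Lemma A.1.** *If $z$ is square integrable and $\xi_t$ is independent of $(X_t,z)$, then*
$$2(E_{t+1}-\mathbb Ef(z))\le\mathbb E\|X_t-z\|^2-\mathbb E\|X_{t+1}-z\|^2+2s_t^2.\tag{5}$$
*If all $s_t\le1$, then*
$$\mathbb E\|X_{t+k}-X_t\|^2\le2k(1+E_t),\qquad\sum_{i=1}^k(E_{t+i}-E_t)\le k.\tag{6}$$

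*Proof.* Smoothness and convexity give
$$2(f(Sx)-f(z))\le2\langle\nabla f(x),x-z\rangle-\|\nabla f(x)\|^2=\|x-z\|^2-\|Sx-z\|^2.$$
The noise adds $s_t^2$ to the mean squared distance and at most $s_t^2/2$ to the mean loss. This proves (5). For (6), sum (5) over $k$ steps with $z=X_t$, and use $f\ge0$ for the first bound. ∎

The Gaussian case of the next lemma is a known bound on maximal correlation; see [18].

**Lemma A.2.** *Let $\zeta$ satisfy Definition 3.1 with constants $c,\chi$. Let $X$ be independent of $\zeta$ and satisfy a Poincaré inequality with constant $jc$. Put $X^+=F(X)+\zeta$, where $F$ is $C^1$ and 1-Lipschitz. Then $X^+$ satisfies a Poincaré inequality with constant $(j+1)c$. Moreover, every square-integrable $h(X)$ satisfies*
$$\Big(1+\frac1{\chi j}\Big)\operatorname{Var}\mathbb E[h(X)\mid X^+]\le\operatorname{Var}h(X).$$

*Proof.* Take a Lipschitz $C^1$ function $\phi$ and set $\psi(x)=\mathbb E\phi(F(x)+\zeta)$. Then $\|\nabla\psi(x)\|\le\|\mathbb E\nabla\phi(F(x)+\zeta)\|$, and
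$$\operatorname{Var}\phi(X^+)=\operatorname{Var}\psi(X)+\mathbb E\operatorname{Var}(\phi(X^+)\mid X).$$
The two terms are at most $jc$ and $c$ times $\mathbb E\|\nabla\phi(X^+)\|^2$, respectively. This proves the first claim.

The left inequality in Definition 3.1 gives
$$\operatorname{Var}\psi(X)\le jc\,\mathbb E\|\nabla\psi(X)\|^2\le\chi j\,\mathbb E\operatorname{Var}(\phi(X^+)\mid X).$$
Hence $\operatorname{Var}\psi(X)\le\frac{\chi j}{1+\chi j}\operatorname{Var}\phi(X^+)$. By density, this bounds the squared norm of conditional expectation as an operator between the centered $L^2$ spaces. Its adjoint has the same norm, which is the second claim. ∎

## B Proofs

### B.1 Regular Noise

*Proof of Lemma 3.2.* The three Poincaré constants are at most $1$, $4$ and $C(D+1)$. The first is the Gaussian Poincaré inequality. The second follows from the one-dimensional inequality [7] by tensorization. For the third, a spherically symmetric log-concave law has Poincaré constant at most $C\,\mathbb E\|\nu\|^2/D$ [6], and here $\mathbb E\|\nu\|^2=D(D+1)$.

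For a density proportional to $e^{-V}$, integration by parts gives $\mathbb E\nabla\phi(\nu)=\mathbb E[\phi(\nu)\nabla V(\nu)]$. In the three cases, $\nabla V(\nu)$ is centered with covariance $I$, $I$ and $I/D$. By Cauchy–Schwarz, $\|\mathbb E\nabla\phi\|^2$ is at most $1$, $1$ and $1/D$ times $\operatorname{Var}\phi$. Multiplying by the Poincaré constants gives the stated values of $\chi$. ∎

### B.2 Noise Influences

Throughout this subsection, $\alpha=1/(4\chi)\le1/4$.

*Proof of Lemma 4.1.* Normalize with $\bar s=s$ and put $B=2(1+f(y))$. We may assume $f\in C^2$, because mollification preserves convexity, 1-smoothness and nonnegativity, and approximates $\nabla f$ uniformly.

**An interpolation.** For $u\in[0,1]$, define
$$X_0^u=y+u(-\nabla f(y)+\xi_{-1}),\qquad X_{t+1}^u=S(X_t^u)+c_t(u)+\xi_t,$$
where $\xi_{-1}$ is one more independent copy of the noise and
$$c_t(u)=(1-u)\,\mathbb ES(X_t^0)+u\,\mathbb ES(X_t^1)-\mathbb ES(X_t^u).$$
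Since $c_t(0)=c_t(1)=0$, the endpoints $X_t^0$ and $X_t^1$ have laws $\delta_yP^t$ and $\delta_yP^{t+1}$. The correction makes $\mathbb EX_t^u$ affine in $u$. Its slope is $b_t=m_{t+1}-m_t$, where $m_t$ is the mean of $\delta_yP^t$.

By induction, the paths are $C^1$ in $u$, with derivatives bounded by $\|\xi_{-1}\|$ plus a constant. By Lemma A.2, each $X_t^u$ has Poincaré constant at most $(t+1)c$, where $c$ is the constant of $\xi_t$.

Let $U$ be independent and uniform, and define
$$V_t=\mathbb E[\dot X_t^U\mid U,X_t^U],\qquad A_t=\mathbb E\|V_t\|^2,\qquad\omega_t=\mathbb E\|V_t-b_t\|^2.$$
Then $\mathbb E[V_t\mid U]=b_t$ and $A_t=\|b_t\|^2+\omega_t$. Also $A_0\le\|\nabla f(y)\|^2+1\le B$. By (T1), it suffices to prove $A_\ell\le40B\ell^{-\alpha}$.

**One step.** Put $H=\nabla^2f(X_t^U)$ and $\widetilde V=(I-H)V_t$. Since $\xi_t$ is fresh,
$$V_{t+1}=\mathbb E[\widetilde V\mid U,X_{t+1}^U]+c_t'(U).$$
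As $\int_0^1c_t'=0$, we have $\mathbb E\widetilde V=b_{t+1}$. Apply Lemma A.2 to each coordinate, conditionally on $U$:
$$\Big(1+\frac1{\chi(t+1)}\Big)\omega_{t+1}\le\mathbb E\big\|\widetilde V-\mathbb E[\widetilde V\mid U]\big\|^2\le\mathbb E\|\widetilde V\|^2-\|b_{t+1}\|^2.$$
Since $0\preceq H\preceq I$,
$$\mathbb E\|\widetilde V\|^2\le A_t-\mathbb E\|HV_t\|^2\le A_t-\|b_{t+1}-b_t\|^2.$$
Combining these,
$$A_t-A_{t+1}\ge\|b_{t+1}-b_t\|^2+\frac{\omega_{t+1}}{\chi(t+1)}.\tag{7}$$
In particular, $A_t$ is nonincreasing.

**Decay.** We control $b_t$ by the asymptotic regularity argument for averaged maps (cf. [8]). By (4), $P$ does not increase $W_2$. With (6), this gives
$$\|m_{t+k}-m_t\|\le W_2(\delta_y,\delta_yP^k)\le\sqrt{kB}.$$
Compare $b_t$ with the average of $b_t,\dots,b_{t+k-1}$. By (7) and Cauchy–Schwarz,
$$\|b_t\|\le\sqrt{B/k}+\sqrt{k(A_t-A_{t+k})}.$$
Now sum $A_t=\|b_t\|^2+\omega_t$ over $n<t\le2n$, using (7) for $\omega_t$:
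$$nA_{2n}\le2nB/k+2k^2B+2\chi n(A_n-A_{2n}).$$
With $k=\lceil n^{1/3}\rceil$, we obtain
$$(1+2\chi)A_{2n}\le2\chi A_n+10Bn^{-1/3}.$$
If $A_n\le32Bn^{-\alpha}$, it follows that
$$A_{2n}\le\Big(32-\frac{22}{1+2\chi}\Big)Bn^{-\alpha}\le32(1-\alpha\ln2)Bn^{-\alpha}\le32B(2n)^{-\alpha}.$$
The bound therefore holds at every power of two. Monotonicity gives $A_\ell\le32\cdot2^{1/4}B\ell^{-\alpha}\le40B\ell^{-\alpha}$. ∎

*Proof of Theorem 4.2.* Normalize and start time at zero. We have $0<s_t\le1$ and $|s_{t+1}-s_t|\le1/n$, and must show $E_n\le2E_0+C_\chi$.

The hypotheses persist when the run is shortened, so we may assume $E_n=\max_{t\le n}E_t$ and $n\ge1$. Put $B=1+E_n$. Extend the schedule beyond the run by repeating its last value. Let $\rho_t$ be the law of $X_t$. For $0\le t,k\le n$, define
$$\Delta(t,k)=W_2^2(\rho_t,\rho_{t+k}),\qquad\Delta^+(t,k)=\Delta(t,k)+(n-t)k^2/n^2.$$
Coupling two copies by shared noise gives $\Delta(t+1,k)\le\Delta(t,k)+k^2/n^2$. So $\Delta^+$ is nonincreasing in $t$, and $\Delta^+(t,k)\le3Bk$ by (6).

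For an integer $\ell\ge1$ and $t\ge\ell$, put
$$d(t,k)=\Delta^+(t-\ell,k)-\Delta^+(t,k)\ge0.$$
For any interval of times $I\subseteq[\ell,n]$, telescoping gives
$$\sum_{t\in I}d(t,k)\le\ell\,\Delta^+(\min I-\ell,k).\tag{8}$$

**Step 1: increasing the lag.** Suppose $\ell\le t$, $t+k\le n$ and $(k+1)\ell^2\le n$. We claim
$$\Delta(t,k+1)-\Delta(t,k)+2(E_{t+k}-E_t)\le160B\ell^{-\alpha}+14\ell^2d(t,k).\tag{9}$$

Let $(Z_0,Y_0)$ be an optimal coupling of $\rho_{t-\ell}$ and $\rho_{t-\ell+k}$. Run both for $\ell$ steps, each at its own place in the schedule, with the same fresh noise vectors. Then $Z_\ell\sim\rho_t$ and $Y_\ell\sim\rho_{t+k}$. Write $u_i=Y_i-Z_i$, $h_i=\nabla f(Y_i)-\nabla f(Z_i)$ and $d=d(t,k)$.

The two noise scales differ by at most $k/n$. By (4),
$$\mathbb E\|u_\ell\|^2+\sum_{i<\ell}\mathbb E\|h_i\|^2\le\Delta(t-\ell,k)+\ell k^2/n^2=\Delta(t,k)+d.\tag{10}$$
Since $\mathbb E\|u_\ell\|^2\ge\Delta(t,k)$, the sum in (10) is at most $d$. Hence
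$$\|u_\ell-u_0\|_{L^2}\le\sqrt{\ell d}+\sqrt\ell\,k/n\le\sqrt{\ell d}+1/\ell.\tag{11}$$

Let $Y_{\ell+1}\sim\rho_{t+k+1}$ be the next iterate of the second copy, and condition on $(Z_0,Y_0)$. Freezing that copy's noise scale at its first value changes $Y_\ell$ and $Y_{\ell+1}$ in mean square by at most $\sum_{i\le\ell}(i/n)^2\le1/\ell$. By Lemma 4.1 and the triangle inequality, their conditional laws have squared distance at most
$$(\sqrt{80}+2)^2(1+f(Y_0))\ell^{-\alpha}\le120(1+f(Y_0))\ell^{-\alpha}.$$
Choose an optimal coupling of these conditional laws by (T2), and draw $Y^*$ from it given $Y_\ell$. Then $Y^*$ has the same conditional law as $Y_{\ell+1}$ given $(Z_0,Y_0)$. Consequently $w=Y^*-Y_\ell$ satisfies
$$\mathbb E\|w\|^2\le120B\ell^{-\alpha},\qquad\mathbb E[w+\nabla f(Y_\ell)\mid Z_0,Y_0]=0.$$
Because $u_0$ is a function of $(Z_0,Y_0)$,
$$\mathbb E\langle u_\ell,w\rangle=-\mathbb E\langle u_\ell,\nabla f(Y_\ell)\rangle+\mathbb E\langle u_\ell-u_0,\,w+\nabla f(Y_\ell)\rangle.$$
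By convexity, the first term is at most $-(E_{t+k}-E_t)$. By (11) and $\mathbb E\|\nabla f(Y_\ell)\|^2\le2B$, the second is at most $12.5\sqrt B(\sqrt{\ell d}+1/\ell)$.

The pair $(Z_\ell,Y^*)$ couples $\rho_t$ and $\rho_{t+k+1}$. Expanding $\mathbb E\|u_\ell+w\|^2$ and using (10),
$$\Delta(t,k+1)\le\Delta(t,k)+d-2(E_{t+k}-E_t)+25\sqrt B\big(\sqrt{\ell d}+1/\ell\big)+120B\ell^{-\alpha}.$$
Now $2\sqrt{B\ell d}\le B/\ell+\ell^2d$ proves (9).

Sum (9) over $0\le k<K$. Whenever $\ell\le t$, $t+K-1\le n$ and $K\ell^2\le n$, we get
$$\Delta(t,K)+2\sum_{k<K}(E_{t+k}-E_t)\le160BK\ell^{-\alpha}+14\ell^2\sum_{k<K}d(t,k).\tag{12}$$

**Step 2: the laws move slowly.** Let $n\ge8$ and $1\le K\le n/2$. Take $\ell=\lfloor(n/K)^{1/4}\rfloor\le n/4$. Let $I$ be the set of integers in $[n/4,n/2]$, so $|I|\ge n/8$.

For $k<K$, telescoping gives $\sum_{t\in I}(E_{t+k}-E_t)\ge-kB$, and (8) gives $\sum_{t\in I}d(t,k)\le3\ell Bk$. Averaging (12) over $I$, we find $t\in I$ with
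$$\Delta^+(t,K)\le CBK(\ell^{-\alpha}+\ell^3K/n)\le CBK\ell^{-\alpha}.$$
By monotonicity in $t$,
$$\Delta^+(t,K)\le CBK(K/n)^{\alpha/4}\qquad(n/2\le t\le n,\ K\le n/2).\tag{13}$$

**Step 3: the last iterate.** Put $\Gamma_j=\sum_{k=0}^j(E_{n-j+k}-E_{n-j})$. Telescoping the suffix averages, as in [22], gives
$$E_n=\frac1{n+1}\sum_{t=0}^nE_t+\sum_{j=1}^n\frac{\Gamma_j}{j(j+1)}.\tag{14}$$
By (6), the first term is at most $E_0+1$, and $\Gamma_j\le j$.

Let $J\le n/8$ be a power of two, and take $\ell=\lfloor(n/(2J))^{\alpha/16}\rfloor$. For $J\le j<2J$, apply (12) with $t=n-j$ and $K=j+1$. Its conditions hold, and $t-\ell\ge n/2$. Drop $\Delta(t,K)\ge0$, extend the last sum to $k<2J$, and add over $j$. By (8) and (13),
$$\sum_{j=J}^{2J-1}\frac{\max\{\Gamma_j,0\}}{j(j+1)}\le CB\Big(\ell^{-\alpha}+\ell^3(2J/n)^{\alpha/4}\Big)\le CB\,(J/n)^{\alpha^2/16}.$$
The last step uses $\ell^4\le(n/(2J))^{\alpha/4}$.

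These bounds form a geometric series. Choose $\epsilon\le1/8$, depending only on $\chi$, so that their sum over $J\le\epsilon n$ is at most $B/2$. Every index $j$ outside these blocks exceeds $\epsilon n$. Since $\Gamma_j\le j$, those indices contribute at most $1+\ln(1/\epsilon)$ to (14). This includes the case $\epsilon n<1$, in which there are no blocks. Thus
$$E_n\le E_0+2+\ln(1/\epsilon)+(1+E_n)/2,$$
and rearranging finishes the proof. ∎

### B.3 Uniform and Dynamic Schedules

*Proof of Corollary 4.3.* Sum (5) with $z=\theta^*$. In the original units, some iterate has expected excess loss at most $r^2/(2\eta T)+s^2/\eta$. Apply Theorem 4.2 from that iterate. ∎

*Proof of Theorem 4.4.* Only the upper bound remains. Define $r_1=r$ and $r_{t+1}^2=(1-\eta\mu)^2r_t^2+s_t^2$. A gradient step is $(1-\eta\mu)$-Lipschitz, so $\mathbb E\|\theta_t-\theta^*\|^2\le r_t^2$. Put
$$n=\min\{T,\lfloor1/(2\eta\mu)\rfloor\},\qquad\lambda=\min\{M,1/(2\eta n)\},$$
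with $n=T$ when $\mu=0$. Let $t_0=T+1-n$ and $\Sigma=r_{t_0}^2+\sum_{t\ge t_0}s_t^2$. We have $\mu\le\lambda\le M$ and $(1-\eta\lambda)^{2n}\ge1/4$.

If $n=T$, then (3) gives $\mathcal Q\ge\lambda\Sigma/8$. Otherwise $\lambda\le2\mu$, and
$$\mathcal Q\ge\mu r_{T+1}^2/2\ge\mu\Sigma/8\ge\lambda\Sigma/16.$$
It therefore suffices to prove $\mathrm{EER}\le C_\chi\lambda\Sigma$.

Smoothness gives $\mathrm{EER}\le M\Sigma/2$, which settles the cases $\lambda=M$ and $n<8$. So assume $\lambda=1/(2\eta n)$ and $n\ge8$. Let $k=\lfloor n/3\rfloor\ge n/4$ and $\bar s=8\sqrt{\Sigma/n}$. Monotonicity gives $s_{t_0+k}^2\le\Sigma/k$. For $t\ge t_0+2k$, convexity of the schedule then gives
$$s_t\le\bar s,\qquad0\le s_t-s_{t+1}\le s_{t_0+k}/k\le\bar s/n.$$
By (5), $\eta\sum_{t=t_0}^T(\mathbb Ef(\theta_{t+1})-f^*)\le\Sigma$. Hence some $t_1\in(t_0+2k,T+1]$ has $\mathbb Ef(\theta_{t_1})-f^*\le3\Sigma/(\eta n)$. Theorem 4.2, applied from $t_1$, gives $\mathrm{EER}\le C_\chi\Sigma/(\eta n)$. ∎

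*Proof of Theorem 4.5.* Let $w_t=\sigma_t^{-2/p}/R$ be the budget shares. Then $\sum_tw_t\le1$ and $s_t^2=\eta^2g^2w_t^{-p}$.

Fix a positive $\lambda\in[\mu,M]$ and put $a=1-\eta\lambda$. Since $p+1\ge2$, Hölder's inequality gives
$$\sum_ta^{2(T-t)}w_t^{-p}\ge\Big(\sum_ta^{T-t}\Big)^{p+1}=\Big(\frac{1-a^T}{\eta\lambda}\Big)^{p+1}.$$
Either $a^T$ or $1-a^T$ is at least $1/2$. So every schedule satisfies
$$\mathcal Q\ge\tfrac1{16}\min\{\lambda r^2,\ \eta g^2(\eta\lambda)^{-p}\}.\tag{15}$$
For the uniform schedule that uses the whole budget, the noise term in (3) is at most $\eta g^2T^p/2$.

(i) Taking $\lambda=\mu$ in (15) gives $\mathcal W^{\rm dynamic}\ge\varepsilon_*/16$. If $T\ge\Lambda/(\eta\mu)$, then $\lambda e^{-2\eta\lambda T}$ decreases on $[\mu,M]$, so the initialization term in (3) is at most $\varepsilon_*$.

The exponential schedule has $w_t\ge\frac{\eta\mu}{2p}\gamma^{(T-t)/(2p)}$, and hence $s_t^2\le16\eta\varepsilon_*\gamma^{-(T-t)/2}$. Since $a\le\gamma$, its noise term is at most $8\eta\lambda\varepsilon_*\sum_{j\ge0}a^j=8\varepsilon_*$. The uniform schedule with $T=\lceil\Lambda/(\eta\mu)\rceil$ has $\mathcal Q\le3\varepsilon_*\Lambda^p$. Theorem 4.4 and Lemma 3.2 now give both upper bounds.

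For the uniform lower bound, take $\lambda=\mu$ in (3) and put $x=\eta\mu T$. Since $\eta\mu\le1/2$, we have $e^{-3x}\le\gamma^{2T}\le e^{-2x}$. If $x\le\Lambda/6$, the initialization term is at least $\varepsilon_*e^{\Lambda/2}/2$. Otherwise the noise term is at least $\frac14(1-e^{-1/3})\varepsilon_*(\Lambda/6)^p$. Both are $\Omega(\varepsilon_*\Lambda^p)$.

(ii) The lower bound is (15) with $\lambda=\lambda_*$. For the upper bound, use the uniform schedule with $T=\lceil1/(\eta\lambda_*)\rceil\le2/(\eta\lambda_*)$. Then $\mathcal Q\le r^2/(\eta T)+\eta g^2T^p/2\le3\lambda_*r^2$, and Theorem 4.4 applies. ∎

### B.4 Oscillating Schedules

*Proof of Theorem 4.6.* We adapt the staircase of Harvey et al. [15]. An extra block of coordinates measures the current noise level and selects the active stair.

**The loss.** Set
$$\tau=\frac{s^2}{2\eta},\quad h=\frac\tau{2000},\quad\beta=10^4,\quad L=\frac M{4m},\quad\lambda_j=L\beta^{j-2m},\quad\varrho^2=\frac{(1-m/D)s^2}{\eta L(2-\eta L)}.$$
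The hypotheses give $D\ge2m$, so $h/\varrho^2\le L/1000$. Write $\theta=(x,y)\in\mathbb R^m\times\mathbb R^{D-m}$ and start at the origin. Put $u_j=x_j\sqrt{\lambda_j/h}$, $u_0=1$ and $w=y/\varrho$.

Let $\phi(w)=\|w\|$ for $\|w\|\ge1/4$, and $\phi(w)=2\|w\|^2+1/8$ otherwise. This function is convex, 1-Lipschitz and 4-smooth. For $0\le k\le m$, define
$$a_k=8\sum_{j=0}^{k-1}u_j-u_k-6k,\qquad\tilde a_k=a_k+40\,\mathbb I_{k\text{ odd}}\,(\phi(w)-3/4).$$
With $\pi$ ranging over probability vectors on $\{0,\dots,m\}$, let
$$F=\max_\pi\Big\{\sum_k\pi_k\tilde a_k-\tfrac12\|\pi\|^2\Big\},\qquad f=\frac h2\sum_{j=1}^mu_j^2+\frac L2\|y\|^2+hF.$$
The maximizer $\pi$ is the projection of $\tilde a$ onto the simplex. It equals the vertex $e_k$ if $\tilde a_k$ exceeds every other entry by at least one. The function $F$ is convex, with $\nabla F=\sum_k\pi_k\nabla\tilde a_k$.

For $k\ge1$, we have $h\|\nabla\tilde a_k\|^2\le64\sum_j\lambda_j+1600h/\varrho^2\le2L$, and $h\nabla\tilde a_k$ is $L$-Lipschitz. Projection is nonexpansive, so $f$ has smoothness constant at most $L+2mL+L\le M$. Its strong convexity constant is at least $\lambda_1\ge M\beta^{-3m}\ge\mu$.

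At the origin, $\pi=e_0$ and $\nabla F=0$. Thus the origin is the minimizer, and
$$f(\theta)-f^*\ge\frac h2\sum_{j=1}^mu_j^2.\tag{16}$$

**The schedule.** Divide the run into phases $1,\dots,m$. Phase $k\ge2$ lasts $\lceil5/(\eta\lambda_k)\rceil\le6/(\eta\lambda_k)$ steps. Phase 1 takes the remainder, which is at least $5/(\eta\lambda_1)$ steps because $\eta MT\ge\beta^{3m}$. Use $s_t=s$ in odd phases and $s_t=s/2$ in even phases. Call the first $\lceil2/(\eta L)\rceil$ steps of each phase *transient*.

The updates are
$$u_j\leftarrow(1-\eta\lambda_j)u_j+\eta\lambda_j\Big(\pi_j-8\sum_{k>j}\pi_k\Big)+\text{noise},\qquad w\leftarrow(1-\eta L)w-\frac{\eta h}{\varrho^2}\nabla_wF+\text{noise}.$$
Split each variable into its linear responses to the noise and to the forcing term.

The noise response of $u_j$ is a centered Gaussian with variance at most $4000/D$. That of $w$ is a centered isotropic Gaussian with root mean square norm $z_t\le1$. At nontransient steps, $|z_t^2-(s_t/s)^2|\le e^{-4}$, so $|z_t-s_t/s|\le0.04$. Since $D\ge C\ln T$, Gaussian concentration and a union bound give an event of probability at least $1/2$ on which, at all times:

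- every noise response of a $u_j$ has absolute value at most $0.01$;
- the noise response of $w$ has norm within $0.04$ of $z_t$.

Work on this event. The forced response of $w$ has norm at most $40h/(L\varrho^2)\le0.04$. At nontransient steps, therefore, $40(\phi(w)-3/4)$ is at least $5$ in odd phases and at most $-5$ in even phases.

**The trajectory.** Let $\bar u$ follow the noiseless recursion with $\pi=e_k$ throughout phase $k$. Then $\bar u_j=0$ before phase $j$, and it rises to a value in $[1-e^{-5},1]$ during that phase. Afterwards it decreases by at most
$$9\eta\lambda_j\sum_{k>j}\frac6{\eta\lambda_k}\le\frac{54}{\beta-1},$$
so it stays in $[0.98,1]$.

We show by induction on time that $\pi=e_k$ at every nontransient step of phase $k$. Suppose this has held so far. There are at most $3m/(\eta L)$ transient steps, and each changes the forced response of $u_j$ relative to $\bar u_j$ by at most $9\eta\lambda_j$. Hence
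$$|u_j-\bar u_j|\le0.01+27m\beta^{-m}\le0.02.$$
It follows that $a_{j+1}-a_j=9u_j-u_{j+1}-6$ is at least $1.6$ for $j<k$, at most $3.2$ for $j=k$, and at most $-5.8$ for $j>k$. Thus $a_k$ exceeds every other $a_i$ by at least one, except possibly $a_{k+1}\le a_k+3.2$. The term involving $\phi$ favors the parity of $k$ by at least five. So $\pi=e_k$, completing the induction.

At the end, every $u_j\ge0.96$. By (16),
$$\mathrm{EER}\ge\tfrac12\cdot\tfrac h2(0.96)^2m\ge10^{-4}m\tau.\qquad∎$$
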